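\documentclass[11pt,a4paper,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setenumerate[1]{label={(\roman*)}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}_T}
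\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{A short proof of the uniform reduction principle for serial tail dependence estimators in heavy-tailed long memory linear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform reduction principle on which Scheffel, Oesting and Stupfler base their central limit theory for empirical extremograms of heavy-tailed long memory linear time series. The moving average is cut once, at a lag that grows with the sample size. Taylor's formula handles the distant innovations, and the recent ones produce a martingale with a bounded exponential moment. Neither chaining nor weighted density estimates are needed. The argument yields a maximal inequality for classes of bounded functions of a sliding window, and with it a stronger theorem: uniformity holds over all thresholds, the sets only have to shrink under dilation, and for part of the parameter range the threshold may grow faster. We deduce the central limit theorems for deterministic and random thresholds.
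\end{abstract}

\section{Introduction}

The extremogram of \citet{DM09} describes how the extreme values of a stationary time series $(X_t)$ depend on each other over time. Its estimators are ratios of counts
\[
\sum_{t=1}^{n-T+1}\ind\{\bX_t\in u\cdot A\},\qquad \bX_t:=[X_t,\ldots,X_{t+T-1}]^\top,\quad A\subset\RR^T,
\]
where the threshold $u$ is either a deterministic level $u_n\to\infty$ or an order statistic $X_{n-k:n}$. The second choice calls for control of these counts uniformly in $u$.

Under long memory, such control takes the form of a uniform reduction principle, which says that the centered count is close to a linear function of $\sum_t\bX_t$. Results of this kind go back to \citet{DT89} for Gaussian sequences, to \citet{HH96} for linear time series, and to \citet{KS01} for innovations with infinite variance. \citet{SOS25} allowed a growing threshold when $T=1$. Sliding windows were treated by \citet{SOS26}, whose Theorem~3.4 is the subject of this article. Their proof, the only one we know in this setting, linearizes the martingale projection at every lag. It bounds three error terms through weighted estimates for products of densities, sums them into a moment bound for increments in the threshold, optimizes two exponents, and concludes by chaining.

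We show that it is enough to linearize once. Let the innovations have a finite moment of order $r<2$, let the coefficients be of order $j^{d-1}$, and cut the moving average at lag $m$. The innovations beyond the cut leave a Taylor remainder of order $nm^{1-r(1-d)}$. Those before the cut contribute $n^{1/r}m^d$, without any cancellation between the count and its linear approximation. For $m=n^{1/(r(1-d))}$ both quantities equal $m$, which is small enough. At this scale the martingale formed by the recent innovations also has a bounded exponential moment, so uniformity costs only a logarithm.

The tools are classical. Martingale decompositions and truncation for functionals of linear time series come from \citet{HH96,HH97}, and \citet{KS01} combined the former with the inequality of \citet{vBE65}. Splitting an empirical process into a martingale and a smooth conditional part, by conditioning one step back, is the approach of \citet{Wu03}. Our exponential estimate is an elementary case of the method of \citet{Fre75}; for concentration of empirical processes of linear time series, see \citet{CW18}. Bracketing is standard \citep{vdVW96}. What we add is the choice of the cut and the observation that, with this choice, crude bounds on both sides suffice.

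Section~\ref{sec:model} sets out the model. Section~\ref{sec:red} states the reduction principle and Section~\ref{sec:clt} the resulting central limit theorems. The proofs are in the supplementary material: Section~\ref{app:red} contains the whole proof of the reduction principle, and Section~\ref{app:clt} derives the central limit theorems. Section~\ref{app:inc}, on which nothing else depends, recovers the increment bound of \citet{SOS26}.

\section{Model and main assumptions}\label{sec:model}

\subsection{Notation}

The window length $T\ge1$ is fixed, $n\ge T$, and $\sum_t$ stands for $\sum_{t=1}^{n-T+1}$. We write $|\cdot|$ for the Euclidean norm, $\one$ for the vector of ones and $\EE^*$ for outer expectation. The density of a random vector $Y$ is $f_Y$, the quantile function of $X_0$ is $q_{X_0}$, and $\overline F(x):=\PP[X_0>x]$. Constants denoted by $C$ or hidden in $\lesssim$ may depend on $T$, on the model and on fixed exponents. They never depend on $n$, on a lag, or on the functions applied to $\bX_t$.

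\subsection{Assumptions on the model}

Let $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$, where the $\varepsilon_t$, $t\in\mathbb Z$, are independent copies of $\varepsilon$, $a_0=1$, and $a_j=0$ for $j<0$. All numbered assumptions in this article are those of \citet{SOS26}, with the same numbers.

\begin{assumption}[Innovations]\label{as:f}
The law of $\varepsilon$ is symmetric, and $x^\nu\PP[|\varepsilon|>x]\to L\in(0,\infty)$ as $x\to\infty$ for some $\nu\in(1,\infty)\setminus\{2\}$. With $\alpha:=\nu\wedge2$, the density $f_\varepsilon\in C^1(\RR)$ satisfies, whenever $|x-y|<1$,
\[
f_\varepsilon(x)\vee|f_\varepsilon'(x)|\lesssim(1+|x|)^{-\alpha},\qquad
|f_\varepsilon'(x)-f_\varepsilon'(y)|\lesssim|x-y|(1+|x|)^{-\alpha}.
\]
\end{assumption}

\begin{assumption}[Long memory]\label{as:a}
There are $d\in(0,1-1/\alpha)$ and $c_a\neq0$ with $a_j\sim c_aj^{d-1}$.
\end{assumption}

\begin{assumption}[Marginal density]\label{as:rv}
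For every $s>0$, $f_{X_0}(su)/f_{X_0}(u)\to s^{-1-\nu}$ as $u\to\infty$.
\end{assumption}

The letter $r$ always denotes a number with $1/(1-d)<r<\alpha$. Such numbers exist by Assumption~\ref{as:a}, and $\EE|\varepsilon|^r<\infty$.

\subsection{Assumptions on the subordination mechanism}

\begin{definition}[Remainder of the linear approximation]
For a Borel function $G:\RR^T\to[0,1]$, put $G_\infty(\by):=\EE[G(\bX_0+\by)]$ and
\[
\cS_n(G):=\sum_t\Big(G(\bX_t)-G_\infty(\zero)-\nabla G_\infty(\zero)^\top\bX_t\Big).
\]
The gradient exists by Lemma~\ref{lem:smooth}. When $G$ is the indicator of a set $B$, we write $\cS_n(B)$ for $\cS_n(G)$ and $\bD(B)$ for $\nabla G_\infty(\zero)$.
\end{definition}

\begin{definition}[Brackets]
A \emph{bracket} is a pair of Borel functions $0\le G^-\le G^+\le1$ on $\RR^T$ with $\EE[(G^+-G^-)(\bX_0)]\le n^{-2}$. It covers $G$ if $G^-\le G\le G^+$. We denote by $N_n(\cG)$ the least number of brackets needed to cover a class $\cG$.
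\end{definition}

\begin{definition}[Nested sets]
A Borel set $A\subset\RR^T$ is \emph{nested} if $s_2A\subset s_1A$ for all $0<s_1<s_2$. The class $\mathcal C_T$ of \citet{SOS26} consists of the nonempty nested sets that are bounded away from $0$ and for which there are $\mathfrak a_1,\ldots,\mathfrak a_T>0$ with
\begin{equation}\label{eq:CT}
(s_1A)\setminus(s_2A)\ \subset\ \bigcup_{j=1}^T\big\{\bx:\ |x_{j-1}|\in\mathfrak a_j\cdot[s_1,s_2]\big\},\qquad 0<s_1<s_2.
\end{equation}
\end{definition}

\section{Multivariate reduction principle}\label{sec:red}

\subsection{A general maximal inequality}\label{sec:max}

We begin with the decomposition behind the proof. Put $\xi_j:=\varepsilon_{j+T-1}$, $\cF_j:=\sigma(\xi_i:i\le j)$ and $\bb_k:=[a_{k-T+1},\ldots,a_k]^\top$, so that
\[
\bX_t=\sum_{k\ge0}\bb_k\xi_{t-k},\qquad|\bb_k|\lesssim(1+k)^{d-1}.
\]
For $0\le k\le\infty$ let
\[
\bR_{t,k}:=\sum_{i\ge k}\bb_i\xi_{t-i},\qquad G_k(\by):=\EE[G(\bX_0-\bR_{0,k}+\by)],
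\]
with $\bR_{t,\infty}=\zero$. For finite $k$, the vector $\bR_{t,k}$ is $\cF_{t-k}$-measurable and $\bX_t-\bR_{t,k}$ is independent of $\cF_{t-k}$. Hence
\begin{equation}\label{eq:cond}
\EE[G(\bX_t)\mid\cF_{t-k}]=G_k(\bR_{t,k}),\qquad G_\infty(\by)=\EE[G_k(\by+\bR_{0,k})].
\end{equation}
Cutting at a lag $m$ gives the identity $\cS_n(G)=Q(G)-\Lambda(G)+M(G)$, where
\begin{equation}\label{eq:dec}
\begin{split}
Q(G)&:=\sum_t\Big(G_m(\bR_{t,m})-G_\infty(\zero)-\nabla G_\infty(\zero)^\top\bR_{t,m}\Big),\\
\Lambda(G)&:=\nabla G_\infty(\zero)^\top\sum_t(\bX_t-\bR_{t,m}),\\
M(G)&:=\sum_t\Big(G(\bX_t)-\EE[G(\bX_t)\mid\cF_{t-m}]\Big).
\end{split}
\end{equation}
The Taylor remainder $Q$ and the linear term $\Lambda$ will be bounded for all $G$ at once. The size of the class matters only for the martingale $M$.

\begin{theorem}[Maximal inequality]\label{thm:max}
Under Assumptions~\ref{as:f} and~\ref{as:a}, let $1/(1-d)<r<\alpha$. For every $n\ge T$ and every nonempty class $\cG$ of Borel functions from $\RR^T$ to $[0,1]$,
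\[
\EE^*\Big[\sup_{G\in\cG}|\cS_n(G)|\Big]\ \lesssim\ n^{1/(r(1-d))}\log\big(2N_n(\cG)\big).
\]
\end{theorem}

\subsection{Uniform reduction principle}

Set $\kappa:=1/(\alpha(1-d))$, and note that $d+1/\alpha-\kappa=d(1-\kappa)>0$. We consider thresholds with
\begin{equation}\label{eq:u}
u_n\to\infty,\qquad u_n=o\big(n^{(d+1/\alpha-\kappa-\delta)/(\nu+1)}\big)\quad\text{for some }\delta>0.
\end{equation}
The dilations of a nested set can be covered by $n^2+1$ brackets, which leads to the main result.

\begin{theorem}[Uniform reduction principle]\label{thm:main}
Under Assumptions~\ref{as:f}--\ref{as:rv} and~\eqref{eq:u}, every nested set $A$ satisfies
\[
\frac{n^{-d-1/\alpha}}{f_{X_0}(u_n)}\,\sup_{s>0}\bigg|\sum_t\Big(\ind\{\bX_t\in u_nsA\}-\PP[\bX_0\in u_nsA]-\bD(u_nsA)^\top\bX_t\Big)\bigg|\ \to\ 0
\]
in outer mean, and hence in outer probability. For a fixed $s>0$ in place of the supremum, the same holds for every Borel set $A$.
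\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:comp}
Theorem~3.4 of \citet{SOS26} asserts convergence in outer probability for $A\in\mathcal C_T$ and $s$ in an interval $(\underline s,\overline s)$ with $0<\underline s<1<\overline s<\infty$. Their Corollary~3.3 is the statement for fixed $s$. Both assume~\eqref{eq:u} with an exponent $\kappa_0$ in place of $\kappa$. Write $x:=\alpha(1-d)>1$. If $x(1-2d)>1$, then $\kappa_0=\kappa$. Otherwise
\[
\kappa_0=d+(1-d)\frac{3-x}{x+1}=\kappa+\frac{(x-1)\big(1-x(1-2d)\big)}{x(x+1)}\ \ge\ \kappa .
\]
Theorem~\ref{thm:main} therefore contains both results. For $\alpha=2$ and $d=2/5$, for instance, $d+1/\alpha-\kappa_0=1/110$ whereas $d+1/\alpha-\kappa=1/15$.
\end{remark}

\begin{remark}[The exponent $\kappa$]
This exponent is familiar in the univariate theory. For $\alpha<2$, the normalization $n^\kappa$ belongs to the $\alpha(1-d)$-stable limits that can appear when the linear term vanishes; see \citet{KS18} and \citet{LXX23}.
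\end{remark}

\subsection{Moment bound for increments}

The input to the chaining argument of \citet{SOS26} is their Theorem~3.2. We do not need it, but the Taylor estimate used for $Q$ also gives a short proof of it.

\begin{proposition}\label{prop:inc}
Under Assumptions~\ref{as:f} and~\ref{as:a}, let $\alpha(1-d)\le p<\alpha$ and $\delta,\underline s>0$. Suppose that either
\begin{enumerate}
\item $B$ is any Borel set and $\eta=1$, or
\item $B=u\cdot((s_1A)\setminus(s_2A))$ with $A\in\mathcal C_T$, $u>0$, $\underline s\le s_1<s_2$, and $\eta=(s_2-s_1)\wedge1$.
\end{enumerate}
Then $\EE|\cS_n(B)|^p\lesssim\eta\,n^{p+1-\alpha(1-d)+\delta}$, with a constant that may also depend on $\underline s$.
\end{proposition}

Their bound is the case $p=r_0$, where $r_0=x$ and $r_0=(x+1)/(2(1-d))$ in the two cases of Remark~\ref{rem:comp}. In both, $x\le r_0<\alpha$ and $r_0+1-x=r_0\kappa_0$.

\section{Central limit theory for tail dependence estimators}\label{sec:clt}

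We use three standard facts, valid under Assumptions~\ref{as:f}--\ref{as:rv}. None of them enters the proof of Theorem~\ref{thm:max}. First, by Theorems~4.6 and~4.17 of \citet{BFGK13},
\begin{equation}\label{eq:lin}
\widehat Z_n:=n^{-d-1/\alpha}\sum_{t=1}^nX_t\ \to_d\ Z_\alpha .
\end{equation}
The limit has characteristic function $\exp(-\sigma^\alpha|\cdot|^\alpha)$, where
\[
\sigma^\alpha=c_\varepsilon\Big(\frac{|c_a|}{d}\Big)^\alpha\int_{-\infty}^1\big((1-v)_+^d-(-v)_+^d\big)^\alpha\,\mathrm dv,
\]
with $c_\varepsilon=\EE[\varepsilon^2]/2$ if $\alpha=2$ and $c_\varepsilon=L\,\Gamma(2-\alpha)\cos(\pi\alpha/2)/(1-\alpha)$ if $\alpha<2$.

Second, by the uniform convergence theorem and Karamata's theorem \citep[Section~1.5]{BGT87}, the convergence in Assumption~\ref{as:rv} is locally uniform in $s$, $\overline F$ is regularly varying with index $-\nu$, and
\begin{equation}\label{eq:kar}
uf_{X_0}(u)/\overline F(u)\to\nu\qquad\text{as }u\to\infty.
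\end{equation}

Third, $\bX_0$ is regularly varying \citep[Proposition~5.2.8]{MW24}, with tail measure
\[
\mu_T(A):=\frac1{\sum_{i\ge0}|a_i|^\nu}\sum_{j\ge0}\int_\RR\ind\{z\bb_j\in A\}\,\frac\nu2|z|^{-1-\nu}\,\mathrm dz .
\]
Thus, if a Borel set $A$ is bounded away from $0$ and $\mu_T(\partial A)=0$, then locally uniformly in $s>0$,
\begin{equation}\label{eq:mrv}
\PP_n(s,A):=\frac{\PP[\bX_0\in u_nsA]}{\PP[|X_0|>u_n]}\ \to\ s^{-\nu}\mu_T(A).
\end{equation}

\subsection{Central limit theory for empirical tail measures}

The empirical counterpart of $\PP_n$ and the rate of convergence are
\[
\widehat\PP_n(s,A):=\frac1{n-T+1}\sum_t\frac{\ind\{\bX_t\in u_nsA\}}{\PP[|X_0|>u_n]},\qquad v_n:=n^{1-d-1/\alpha}u_n .
\]
The following assumptions identify the limits. The first is for deterministic thresholds and the other three are for sample quantiles.

\begin{assumption}[Scaled gradient]\label{as:H}
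The vectors $\bD(u_nA)/f_{X_0}(u_n)$ converge to some $H_A(1)\in\RR^T$.
\end{assumption}

\begin{assumption}\label{as:xf}
$\int_\RR|xf_\varepsilon'(x)|\,\mathrm dx<\infty$.
\end{assumption}

\begin{assumption}[Radial derivative]\label{as:p}
We have $\mu_T(\partial A)=0$ and, for some real function $p_A$ and uniformly for $s$ in a neighborhood of $1$,
\[
\frac1{\PP[|X_0|>u_n]}\int_{u_nsA}\bx^\top\nabla f_{\bX_0}(\bx)\,\mathrm d\bx\ \to\ s^{-\nu}\Big(\frac\nu2p_A(s)-T\mu_T(A)\Big).
\]
\end{assumption}

\begin{assumption}[Scaled gradient, uniform version]\label{as:Hu}
The vectors $\bD(u_nsA)/f_{X_0}(su_n)$ converge to some $H_A(s)\in\RR^T$, uniformly for $s$ in a neighborhood of $1$.
\end{assumption}

\begin{theorem}[Empirical tail measure]\label{thm:tail}
Under Assumptions~\ref{as:f}--\ref{as:rv} and~\eqref{eq:u}, let $A_0,\ldots,A_h$ be Borel sets bounded away from $0$, and let $k:=\lfloor n\overline F(u_n)\rfloor$. Consider either of two settings.
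\begin{enumerate}
\item Each $A_i$ satisfies Assumption~\ref{as:H}. Put $s_n:=1$ and $c_i:=H_{A_i}(1)^\top\one$.
\item Assumption~\ref{as:xf} holds, and each $A_i$ is nested and satisfies Assumptions~\ref{as:p} and~\ref{as:Hu}. Put $s_n:=X_{n-k:n}/u_n$ and $c_i:=H_{A_i}(1)^\top\one+p_{A_i}(1)$.
\end{enumerate}
Then
\[
v_n\big[\widehat\PP_n(s_n,A_i)-\PP_n(1,A_i)\big]_{i=0,\ldots,h}\ \to_d\ \frac\nu2Z_\alpha\,[c_i]_{i=0,\ldots,h}.
\]
Moreover $v_n\sim n^{1-d-1/\alpha}q_{X_0}(1-k/n)$, so either rate may be used.
\end{theorem}

\subsection{Central limit theory for the empirical extremogram}

\begin{theorem}[Empirical extremogram]\label{thm:ext}
In either setting of Theorem~\ref{thm:tail}, suppose that $\mu_T(\partial A_i)=0$ for all $i$ and $\mu_T(A_0)>0$. Then
\[
v_n\bigg[\frac{\widehat\PP_n(s_n,A_i)}{\widehat\PP_n(s_n,A_0)}-\frac{\PP_n(1,A_i)}{\PP_n(1,A_0)}\bigg]_{i=1,\ldots,h}
\to_d\ \frac\nu2Z_\alpha\bigg[\frac{\mu_T(A_0)c_i-\mu_T(A_i)c_0}{\mu_T(A_0)^2}\bigg]_{i=1,\ldots,h}.
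\]
\end{theorem}

\begin{remark}[Comparison with existing literature]
These are Theorems~4.2, 4.8 and~4.10 of \citet{SOS26}, with nested sets in place of $\mathcal C_T$ and $\kappa$ in place of $\kappa_0$. Their Section~5 discusses Assumptions~\ref{as:p} and~\ref{as:Hu} for rectangular sets; we do not revisit it.
\end{remark}

\appendix
\bigskip
\begin{center}{\Large Supplementary material}\end{center}

\section{Proof of the reduction principle}\label{app:red}

We use the notation of Section~\ref{sec:max} and the inequality of \citet{vBE65}: if $Y_1,\ldots,Y_N$ are real martingale differences and $1\le p\le2$, then
\begin{equation}\label{eq:vbe}
\EE\Big|\sum_iY_i\Big|^p\le2\sum_i\EE|Y_i|^p .
\end{equation}
Applied to each coordinate, it shows that the series $\bR_{t,k}$ converges in $L^r$, is centered, and satisfies
\begin{equation}\label{eq:tail}
\EE|\bR_{t,k}|^r\lesssim\sum_{i\ge k}|\bb_i|^r\lesssim(1+k)^{1-r(1-d)}.
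\end{equation}

\begin{lemma}[Smoothing]\label{lem:smooth}
Under Assumptions~\ref{as:f} and~\ref{as:a}, let $G:\RR^T\to[0,1]$ be Borel and $T\le k\le\infty$. Then $G_k\in C^2(\RR^T)$, and its first and second derivatives are bounded uniformly in $G$ and $k$. Consequently,
\begin{equation}\label{eq:taylor}
|G_k(\by+\bz)-G_k(\by)-\nabla G_k(\by)^\top\bz|\ \lesssim\ |\bz|\wedge|\bz|^2\ \le\ |\bz|^r,\qquad\by,\bz\in\RR^T.
\end{equation}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:f}, $f_\varepsilon'$ is locally Lipschitz and $f_\varepsilon,f_\varepsilon',f_\varepsilon''$ are integrable. We have $\bX_0-\bR_{0,T}=\bA[\varepsilon_0,\ldots,\varepsilon_{T-1}]^\top$, where $\bA:=[a_{i-j}]_{0\le i,j<T}$ is triangular with unit diagonal. This vector has the density
\[
g(\bx):=\prod_{i=0}^{T-1}f_\varepsilon\big((\bA^{-1}\bx)_i\big),
\]
whose weak derivatives $\partial^\beta g$ of order $|\beta|\le2$ are integrable. Since $G_T(\by)=\int G(\bx)g(\bx-\by)\,\mathrm d\bx$,
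\begin{equation}\label{eq:deriv}
\partial^\beta G_T(\by)=(-1)^{|\beta|}\int G(\bx)\,\partial^\beta g(\bx-\by)\,\mathrm d\bx .
\end{equation}
The right-hand side is bounded by $\|\partial^\beta g\|_{L^1}$, and it is continuous because translations are continuous in $L^1$. This settles $k=T$. For larger $k$, differentiate $G_k(\by)=\EE[G_T(\by+\bR_{0,T}-\bR_{0,k})]$ under the expectation.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:max}}]
Use~\eqref{eq:dec} with $m:=T\vee\lceil n^{1/(r(1-d))}\rceil$. Then $m\le n\le m^{r(1-d)}$, so that
\begin{equation}\label{eq:two}
\sum_{k<m}|\bb_k|\lesssim m^d\le m\,n^{-1/r},\qquad\EE|\bR_{t,m}|^r\lesssim m^{1-r(1-d)}\le\frac mn .
\end{equation}

\textbf{Analysis of $Q$.} Take $k=m$ and $\bz=\bR_{0,m}$ in~\eqref{eq:taylor} and take expectations. The gradient term is centered, so~\eqref{eq:cond} and~\eqref{eq:two} give $\sup_\by|G_\infty(\by)-G_m(\by)|\lesssim m/n$. Replace $G_m$ by $G_\infty$ in $Q(G)$ and apply~\eqref{eq:taylor} with $k=\infty$ and $\by=\zero$. This yields
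\[
|Q(G)|\lesssim m+\sum_t|\bR_{t,m}|^r .
\]
The right-hand side does not depend on $G$ and has mean $\lesssim m$.

\textbf{Analysis of $\Lambda$.} Since $|\nabla G_\infty(\zero)|\lesssim1$,
\[
|\Lambda(G)|\lesssim\sum_{k<m}|\bb_k|\,\Big|\sum_t\xi_{t-k}\Big| .
\]
By~\eqref{eq:vbe}, $\EE|\sum_t\xi_{t-k}|\lesssim n^{1/r}$. So this bound, which does not depend on $G$ either, has mean $\lesssim m$ by~\eqref{eq:two}.

\textbf{Analysis of $M$.} Let $\Delta_{t,j}:=\EE[G(\bX_t)\mid\cF_j]-\EE[G(\bX_t)\mid\cF_{j-1}]$, so that $|\Delta_{t,j}|\le1$. Telescoping gives
\[
M(G)=\sum_{j=2-m}^{n}\Delta_j,\qquad\Delta_j:=\sum_t\ind\{0\le t-j<m\}\,\Delta_{t,j},
\]
a sum of at most $2n$ martingale differences for $(\cF_j)$. If $k:=t-j\ge T$, then~\eqref{eq:cond} and Lemma~\ref{lem:smooth} show that
\[
|\Delta_{t,j}|=\Big|\int_\RR\big(G_k(\bb_k\xi_j+\bR_{t,k+1})-G_k(\bb_kz+\bR_{t,k+1})\big)f_\varepsilon(z)\,\mathrm dz\Big|\lesssim|\bb_k|(1+|\xi_j|).
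\]
The same bound holds for $0\le k<T$, since $\bb_k$ then has the entry $a_0=1$. Summing over $k<m$ and using~\eqref{eq:two}, we get
\[
|\Delta_j/m|\le1\qquad\text{and}\qquad|\Delta_j/m|\lesssim n^{-1/r}(1+|\xi_j|).
\]
For $|x|\le1$ we have $e^x\le1+x+x^2\le1+x+|x|^r$. As $\xi_j$ is independent of $\cF_{j-1}$, it follows that
\[
\EE\big[e^{\pm\Delta_j/m}\mid\cF_{j-1}\big]\le1+\frac Cn,\qquad\text{and so}\qquad\EE\big[e^{|M(G)|/m}\big]\le2e^{2C}.
\]
For a class $\cG_0$ of $N$ functions, Jensen's inequality now gives
\[
\EE\Big[\max_{G\in\cG_0}|M(G)|\Big]\le m\log\sum_{G\in\cG_0}\EE\big[e^{|M(G)|/m}\big]\le m\log(2Ne^{2C}).
\]
Together with the bounds for $Q$ and $\Lambda$, this proves
\begin{equation}\label{eq:finite}
\EE\Big[\max_{G\in\cG_0}|\cS_n(G)|\Big]\lesssim m\log(2N).
\end{equation}

\textbf{Passing to brackets.} Let $K:\RR^T\to[0,1]$ be Borel with $K_\infty(\zero)\le n^{-2}$. We use the familiar fact that a nonnegative function with bounded second derivatives has a small gradient where it is small. Indeed, for every unit vector $\mathbf e$, \eqref{eq:taylor} gives
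\[
0\le K_\infty(-\mathbf e/n)\le n^{-2}-n^{-1}\nabla K_\infty(\zero)^\top\mathbf e+Cn^{-2},
\]
so $|\nabla K_\infty(\zero)|\lesssim1/n$. Since $K\ge0$, we obtain $\cS_n(K)\ge-CW$, where $W:=1+n^{-1}\sum_t|\bX_t|$ has mean $\lesssim1$. If a bracket $(G^-,G^+)$ covers $G$, apply this to $K=G-G^-$ and to $K=G^+-G$. By linearity of $\cS_n$,
\[
\cS_n(G^-)-CW\ \le\ \cS_n(G)\ \le\ \cS_n(G^+)+CW .
\]
The theorem follows from~\eqref{eq:finite}, applied to the at most $2N_n(\cG)$ endpoints of a minimal cover.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $A$ be nested. Partition $(0,\infty)$ into the sets
\[
I_i:=\big\{s>0:\ \lfloor n^2\,\PP[\bX_0\in sA]\rfloor=i\big\},\qquad i=0,\ldots,n^2 .
\]
For nonempty $I_i$, the sets $\bigcap_{s\in I_i}sA$ and $\bigcup_{s\in I_i}sA$ are limits of monotone sequences of sets $sA$ with $s\in I_i$. They are therefore Borel, and $\bX_0$ falls in each with a probability in $[i/n^2,(i+1)/n^2]$. Their indicators form a bracket covering the indicator of $sA$ for all $s\in I_i$. Theorem~\ref{thm:max} thus gives
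\[
\EE^*\Big[\sup_{s>0}|\cS_n(u_nsA)|\Big]\lesssim n^{1/(r(1-d))}\log(2n^2+2).
\]
For fixed $s$ and an arbitrary Borel set $A$, one bracket suffices and the same bound holds.

By regular variation, $f_{X_0}(u)\ge u^{-(\nu+1)(1+\delta/2)}$ for large $u$. Since $d+1/\alpha<1$, condition~\eqref{eq:u} gives, for large $n$,
\begin{equation}\label{eq:w}
w_n:=n^{d+1/\alpha}f_{X_0}(u_n)\ \ge\ n^{\kappa+\delta/2}.
\end{equation}
Choose $r$ so close to $\alpha$ that $1/(r(1-d))<\kappa+\delta/2$, and divide by $w_n$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:clt}}\label{app:clt}

\begin{lemma}[Dependence on the scale]\label{lem:scale}
Under Assumptions~\ref{as:f} and~\ref{as:a}, $f_{\bX_0}\in C^1(\RR^T)$, and $s\mapsto\bD(sB)$ is continuous on $(0,\infty)$ for every Borel set $B$. If Assumption~\ref{as:xf} also holds, then $s\mapsto\PP[\bX_0\in sB]$ has the continuous derivative
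\[
\frac1s\int_{sB}\psi(\bx)\,\mathrm d\bx,\qquad\text{where }\ \psi(\bx):=Tf_{\bX_0}(\bx)+\bx^\top\nabla f_{\bX_0}(\bx).
\]
\end{lemma}

\begin{proof}
We have $f_{\bX_0}(\bx)=\EE[g(\bx-\bR_{0,T})]$, and $\nabla g$ is bounded, continuous and integrable. Hence $f_{\bX_0}$ is $C^1$ with integrable gradient, and $\bD(B)=-\int_B\nabla f_{\bX_0}$ as in~\eqref{eq:deriv}. For any integrable $\phi$, the map $s\mapsto\int_{sB}\phi=\int_Bs^T\phi(s\bx)\,\mathrm d\bx$ is continuous, because dilations are continuous in $L^1$. This proves the first claim.

In the coordinates $\bz=\bA^{-1}\bx$,
\[
|\bx||\nabla g(\bx)|\lesssim\sum_{i,j}|z_i||f_\varepsilon'(z_j)|\prod_{l\ne j}f_\varepsilon(z_l),
\]
which is integrable under Assumption~\ref{as:xf}. Thus $\int|\bx||\nabla f_{\bX_0}|\le\int(|\bx|+\EE|\bR_{0,T}|)|\nabla g|<\infty$, and $\psi$ is integrable. Now integrate the identity $\partial_s(s^Tf_{\bX_0}(s\bx))=s^{T-1}\psi(s\bx)$ over $\bx\in B$ and over a compact interval of values of $s$, and use Fubini's theorem.
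\end{proof}

\begin{lemma}[Sample quantile]\label{lem:quant}
Under Assumptions~\ref{as:f}--\ref{as:rv} and~\eqref{eq:u}, let $k=\lfloor n\overline F(u_n)\rfloor$ and $s_n=X_{n-k:n}/u_n$. Then $v_n(s_n-1)=\widehat Z_n+o_\PP(1)$ and $q_{X_0}(1-k/n)\sim u_n$.
\end{lemma}

\begin{proof}
Both $v_n$ and the sequence $w_n$ in~\eqref{eq:w} tend to infinity, and $v_nw_n=nu_nf_{X_0}(u_n)$. By~\eqref{eq:kar}, $k\sim v_nw_n/\nu$ and $n\overline F(su_n)/k\to s^{-\nu}$ for each $s>0$. The latter implies $q_{X_0}(1-k/n)\sim u_n$.

Let $J_n(s):=\sum_{t=1}^n\ind\{X_t>su_n\}$. Theorem~\ref{thm:main} with $T=1$ and $A=(1,\infty)$ states that, uniformly in $s>0$,
\begin{equation}\label{eq:count}
J_n(s)=n\overline F(su_n)+w_n\Big(\frac{f_{X_0}(su_n)}{f_{X_0}(u_n)}\widehat Z_n+o_\PP(1)\Big).
\end{equation}
As $\widehat Z_n=O_\PP(1)$ and $w_n=o(k)$, we get $J_n(s)/k\to_\PP s^{-\nu}$ for each $s$. Since $s_n\le s$ exactly when $J_n(s)\le k$, it follows that $s_n\to_\PP1$.

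The sample has a joint density, so almost surely it has no ties and $J_n(s_n)=k=n\overline F(u_n)+O(1)$. Putting $s=s_n$ in~\eqref{eq:count} yields
\[
w_n\big(\widehat Z_n+o_\PP(1)\big)=nu_n\int_1^{s_n}f_{X_0}(su_n)\,\mathrm ds=v_nw_n(s_n-1)\big(1+o_\PP(1)\big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tail}}]
By~\eqref{eq:lin} and Lemma~\ref{lem:quant}, it suffices to show for each $A=A_i$ that
\begin{equation}\label{eq:goal}
v_n\big(\widehat\PP_n(s_n,A)-\PP_n(1,A)\big)=\frac\nu2c_i\widehat Z_n+o_\PP(1).
\end{equation}
By the definition of $\cS_n$, for all $s>0$,
\[
v_n\big(\widehat\PP_n(s,A)-\PP_n(s,A)\big)=\frac{nu_nf_{X_0}(u_n)}{(n-T+1)\PP[|X_0|>u_n]}\bigg(\frac{\bD(u_nsA)^\top}{f_{X_0}(u_n)}\,\frac{\sum_t\bX_t}{n^{d+1/\alpha}}+\frac{\cS_n(u_nsA)}{w_n}\bigg).
\]
The first factor tends to $\nu/2$ by~\eqref{eq:kar} and symmetry. Each coordinate of $\sum_t\bX_t$ omits $T-1$ terms of $X_1+\cdots+X_n$, so $n^{-d-1/\alpha}\sum_t\bX_t=\widehat Z_n\one+o_\PP(1)$. At $s=s_n$, the term involving $\cS_n$ is $o_\PP(1)$ by Theorem~\ref{thm:main}.

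Moreover, $\bD(u_ns_nA)/f_{X_0}(u_n)\to_\PP H_A(1)$. In setting~(i) this is Assumption~\ref{as:H}. In setting~(ii) it follows from Assumptions~\ref{as:rv} and~\ref{as:Hu} and $s_n\to_\PP1$, because Lemma~\ref{lem:scale} makes $H_A$ a uniform limit of continuous functions near $1$. Therefore
\begin{equation}\label{eq:random}
v_n\big(\widehat\PP_n(s_n,A)-\PP_n(s_n,A)\big)=\frac\nu2H_A(1)^\top\one\,\widehat Z_n+o_\PP(1),
\end{equation}
which is~\eqref{eq:goal} in setting~(i).

In setting~(ii), Lemma~\ref{lem:scale}, \eqref{eq:mrv} and Assumption~\ref{as:p} show that the continuous functions $\partial_s\PP_n(s,A)$ converge to $(\nu/2)s^{-1-\nu}p_A(s)$ uniformly near $1$. By the mean value theorem and Lemma~\ref{lem:quant},
\[
v_n\big(\PP_n(s_n,A)-\PP_n(1,A)\big)=\frac\nu2p_A(1)\widehat Z_n+o_\PP(1).
\]
Adding this to~\eqref{eq:random} gives~\eqref{eq:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ext}}]
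Write $\widehat P_i:=\widehat\PP_n(s_n,A_i)$ and $P_i:=\PP_n(1,A_i)$. Both tend to $\mu_T(A_i)$ in probability, by~\eqref{eq:mrv} and Theorem~\ref{thm:tail}. Apply Theorem~\ref{thm:tail} and Slutsky's theorem to
\[
\frac{\widehat P_i}{\widehat P_0}-\frac{P_i}{P_0}=\frac{P_0(\widehat P_i-P_i)-P_i(\widehat P_0-P_0)}{\widehat P_0P_0}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:inc}}\label{app:inc}

Let $G$ be the indicator of $B$, and let $U_t$ be the $t$-th summand of $\cS_n(G)$. Choose $r$ so close to $\alpha$ that $r\ge p$ and $\theta:=r(1-d)\ge\alpha(1-d)-\delta$. Note that $1<\theta<p$.

\textbf{Refined smoothing.} We claim that
\begin{equation}\label{eq:weighted}
|\partial^\beta G_k(\by)|\lesssim\eta\,(1+|\by|),\qquad|\beta|\le2,\quad T\le k\le\infty .
\end{equation}
For $\eta=1$ this follows from Lemma~\ref{lem:smooth}, so let $\eta=s_2-s_1$. By Assumption~\ref{as:f}, $|\partial^\beta g|$ is at most a multiple of the density of $\bA\boldsymbol\zeta$, where $\boldsymbol\zeta$ has independent entries with density proportional to $(1+|x|)^{-\alpha}$. Each coordinate of $\bA\boldsymbol\zeta$ has a density $\lesssim(1+|x|)^{-1}$, because this property of probability densities is preserved by scaling and convolution. Combining~\eqref{eq:CT}, \eqref{eq:deriv} and the inequality $(1+|x-y|)^{-1}\le(1+|y|)/|x|$, we get
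\[
|\partial^\beta G_T(\by)|\lesssim(1+|\by|)\sum_{j=1}^T\int_{u\mathfrak a_js_1}^{u\mathfrak a_js_2}\frac{\mathrm dx}x\lesssim\eta\,(1+|\by|).
\]
Averaging over $\bR_{0,T}-\bR_{0,k}$, whose first absolute moment is bounded in $k$, proves~\eqref{eq:weighted}.

\textbf{Conditional moments.} For $|\by|\le1$, the bound~\eqref{eq:taylor} now holds with an extra factor $\eta$: use Taylor's formula if $|\bz|\le1$, and bound the three terms separately by~\eqref{eq:weighted} otherwise. For $k\ge T$ it follows that
\[
\big|\EE[U_t\mid\cF_{t-k}]\big|=\big|G_k(\bR_{t,k})-G_\infty(\zero)-\nabla G_\infty(\zero)^\top\bR_{t,k}\big|\lesssim\eta\,\big(\EE|\bR_{0,k}|^r+|\bR_{t,k}|\wedge|\bR_{t,k}|^2\big).
\]
Indeed, on $\{|\bR_{t,k}|\le1\}$ we repeat the analysis of $Q$, and elsewhere we apply~\eqref{eq:weighted} to each term. Since $(|\bz|\wedge|\bz|^2)^p\le|\bz|^r$, \eqref{eq:tail} gives
\begin{equation}\label{eq:condmom}
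\EE\big|\EE[U_t\mid\cF_{t-k}]\big|^p\lesssim\eta\,(1+k)^{1-\theta}.
\end{equation}
This also holds for $0\le k<T$, because~\eqref{eq:weighted} at $\by=\zero$ implies $\EE|U_t|^p\lesssim\eta$.

\textbf{Summation.} We use a dyadic decomposition in the spirit of \citet{PUW07}. Choose $J$ with $n\le2^J<2n$ and write
\[
U_t=\big(U_t-\EE[U_t\mid\cF_{t-1}]\big)+\sum_{i=0}^{J-1}V_{t,2^i}+\EE[U_t\mid\cF_{t-2^J}],
\]
where $V_{t,k}:=\EE[U_t\mid\cF_{t-k}]-\EE[U_t\mid\cF_{t-2k}]$. Along each residue class of $t$ modulo $k$, the $V_{t,k}$ are martingale differences. For $k\le n$, \eqref{eq:vbe} and~\eqref{eq:condmom} therefore give
\[
\Big\|\sum_tV_{t,k}\Big\|_{L^p}\lesssim k\Big(\frac nk\,\eta\,k^{1-\theta}\Big)^{1/p}=(\eta n)^{1/p}k^{1-\theta/p}.
\]
As $\theta<p$, the sum of these bounds over $k=2^i$, $i<J$, is $\lesssim(\eta n)^{1/p}n^{1-\theta/p}$. The first term of the decomposition contributes $\lesssim(\eta n)^{1/p}$ by~\eqref{eq:vbe}. The last contributes $\lesssim n(\eta n^{1-\theta})^{1/p}$ by~\eqref{eq:condmom} and the triangle inequality. Hence $\EE|\cS_n(B)|^p\lesssim\eta\,n^{p+1-\theta}$. \qed

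\end{document}
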